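# Centered Moments for Completing Mixtures of Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixture matrix completion, each revealed entry of an $n\times n$ table comes from one of $k$ unknown rank-$r$ matrices, and we are not told which. The matrices are known to be identifiable from few entries, but existing algorithms have no recovery guarantee. We give a polynomial-time algorithm that recovers all $k$ matrices under deterministic non-degeneracy conditions. It regresses the entries and their squares on learned features, factorizes the coefficients, and repeats with a centering step that cancels the noise caused by the hidden labels. The components may be correlated and equally weighted, and their entries need not be separated. For Gaussian factors and equal weights, with $k$ and $r$ up to a small power of $n$, recovery is exact from $O(k^4rn\log^4n)$ entries. Under observation noise we obtain entrywise error bounds.

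## 1. Introduction

Low-rank matrix completion assumes that a single matrix produced all the data. Often several did: ratings come from people who share an account, and network distances come from several routings. Pimentel-Alarcón (2018) formalized this as *mixture matrix completion*. He showed that generic mixtures are identifiable from about $k$ times as many entries as one matrix needs. His argument is a combinatorial search, and his practical algorithm is an alternating heuristic that depends on its initialization.

We ask whether a polynomial-time algorithm can recover the mixture from a number of entries nearly linear in $n$. Chen, Ma, Poor and Chen (2021), motivated by this problem, solved the analogue in which each observation is a dense Gaussian measurement. To our knowledge, the question has remained open for entries, even for two components of equal weight.

Our starting point is an idea of Chaganty and Liang (2013) for mixtures of linear regressions. They treat the hidden label as zero-mean *mixing noise*, regress powers of the response on powers of the covariates, and factorize the coefficients. Since this does not use Gaussian covariates, it is a natural candidate for sampled entries.

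There are three obstacles. First, the covariates are unknown and can only be estimated coarsely. Second, they are rank-one matrices, which violate the identifiability condition of that method. Third, mixing noise persists even in noiseless data, so a moment estimator does not give exact recovery. We overcome these with independent copies of the features, a factorization that needs only two moments, and a centering step that makes the mixing noise proportional to the current error.

We call the resulting algorithm Centered Moments. Its guarantee (Theorem 1) is linear in $rn$ up to logarithmic factors and polynomial in $k$. Section 5 verifies the assumptions for random and smoothed instances.

### 1.1 Notation

We write $\operatorname{avg}_i$, $\operatorname{avg}_j$ and $\operatorname{avg}_{ij}$ for uniform averages over $i,j\in[n]$, and reserve $\mathbb E$ for random variables. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for linear maps. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_{\max}$ is the largest absolute entry. For a symmetric matrix $X$, $\operatorname{svec}(X)$ lists its coordinates in a Frobenius-orthonormal basis, with off-diagonal entries scaled by $\sqrt2$. The letter $c$ denotes a universal constant that may change between occurrences. Running time counts arithmetic operations and calls to eigendecomposition and semidefinite programming routines.

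## 2. Model

There are $k\ge2$ unknown $n\times n$ matrices
$$A_h(i,j)=\langle a_{hi},b_{hj}\rangle/\sqrt r,\qquad a_{hi},b_{hj}\in\mathbb R^r,$$
and unknown mixture weights $\pi_h\ge\pi_{\min}$. Independently for each position $(i,j)$, draw
$$h\sim\pi,\qquad \epsilon\sim\mathcal E,\qquad y_{ij}=A_h(i,j)+\epsilon,$$
with $h$ and $\epsilon$ independent, and reveal $y_{ij}$ with probability $p$. No position is seen twice. The noise law $\mathcal E$ is unknown. It has mean zero, variance $\sigma^2$, and support in $[-S,S]$. The goal is to recover the $A_h$ up to relabeling.

Let $m=kr$. Stack the factors into $a_i=(a_{1i},\dots,a_{ki})\in\mathbb R^m$, and likewise $b_j$. If $P_h$ projects onto the $h$-th block of coordinates, then $A_h(i,j)=a_i^\top P_hb_j/\sqrt r$. We assume the following, for some $\kappa,\mu\ge1$ and $\gamma\in(0,1]$.

**Condition 1 (conditioning).** The eigenvalues of $\operatorname{avg}_ia_ia_i^\top$ and $\operatorname{avg}_jb_jb_j^\top$ lie in $[1/\kappa,\kappa]$.

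**Condition 2 (incoherence).** For all $h,i,j$, we have $\|a_{hi}\|^2,\|b_{hj}\|^2\le\mu r$ and $|A_h(i,j)|\le\sqrt\mu$. Also $S\le\sqrt\mu$.

**Condition 3 (no quadratic relation).** For every symmetric $X$ and real $t$,
$$\operatorname{avg}_i(a_i^\top Xa_i+t)^2\ge\gamma(\|X\|_F^2+t^2),$$
and the same holds for the $b_j$.

The first two conditions are of the kind usual in matrix completion. The third holds with some $\gamma>0$ for generic factors once $n>m(m+1)/2$. Section 4.1 shows that neither Condition 1 nor Condition 3 can simply be dropped.

## 3. Centered Moments algorithm

Each round of the algorithm solves two regressions and factorizes their coefficients. We first describe a round at the population level. Later rounds use estimated weights, so we allow any positive $w\in\mathbb R^k$ and define
$$M_1(i,j)=\sum_hw_hA_h(i,j),\qquad M_2(i,j)=\sum_hw_hA_h(i,j)^2+\sigma^2 .$$
When $w=\pi$, these are the means of $y_{ij}$ and $y_{ij}^2$.

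**First moment.** With $W=\sum_hw_hP_h$, we have $M_1(i,j)=a_i^\top Wb_j/\sqrt r$. This matrix determines the stacked factors only up to a change of basis, but that is enough to supply covariates. From its estimated singular vectors we will build *probes* $\phi_j,\psi_i\in\mathbb R^m$ for which
$$H_\phi=\operatorname{avg}_j\phi_jb_j^\top,\qquad H_\psi=\operatorname{avg}_i\psi_ia_i^\top$$
are invertible. The *features* are
$$u_i=\operatorname{avg}_jM_1(i,j)\phi_j=Fa_i,\qquad v_j=\operatorname{avg}_iM_1(i,j)\psi_i=Gb_j,\tag{1}$$
where $F=H_\phi W/\sqrt r$ and $G=H_\psi W/\sqrt r$. They are exact linear images of the factors even when the probes are crude. Hence
$$A_h(i,j)=u_i^\top C_hv_j,\qquad C_h=F^{-\top}P_hG^{-1}/\sqrt r.$$
This is a mixture of linear regressions with covariates $u_iv_j^\top$ and coefficients $C_h$.

**Second moment.** Define a matrix and a linear map on symmetric matrices by
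$$\Theta_1=\sum_hw_hC_h,\qquad \Theta_2(X)=\sum_hw_hC_hXC_h^\top.$$
Then $M_1(i,j)=u_i^\top\Theta_1v_j$ and $M_2(i,j)=\langle u_iu_i^\top,\Theta_2(v_jv_j^\top)\rangle+\sigma^2$.

To treat both orders $\ell=1,2$ together, let $\chi(u,u')=\big(1,\operatorname{svec}\tfrac12(uu'^\top+u'u^\top)\big)$. For $\ell=1$, put $x_i=u_i$, $z_j=v_j$ and $\bar\Theta_1=\Theta_1$. For $\ell=2$, put $x_i=\chi(u_i,u_i)$, $z_j=\chi(v_j,v_j)$ and $\bar\Theta_2=\operatorname{diag}(\sigma^2,\Theta_2)$. In both cases $M_\ell(i,j)=x_i^\top\bar\Theta_\ell z_j$, so
$$\bar\Theta_\ell=(\operatorname{avg}_ix_ix_i^\top)^{-1}\big(\operatorname{avg}_{ij}M_\ell(i,j)x_iz_j^\top\big)(\operatorname{avg}_jz_jz_j^\top)^{-1}.\tag{2}$$

**Regression with noisy features.** A row has few revealed entries, so the error in its estimated feature would bias (2). We therefore use six batches of data, which give estimates $N_1,\dots,N_5$ of $M_1$ and $N_6$ of $M_2$. For $b\le4$, let $\hat u_i^b,\hat v_j^b$ be given by (1) with $N_b$ in place of $M_1$.

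For $\ell=1$, put $\hat x_i=\hat u_i^1$ and $\hat x_i'=\hat u_i^3$. For $\ell=2$, put $\hat x_i=\chi(\hat u_i^1,\hat u_i^2)$ and $\hat x_i'=\chi(\hat u_i^3,\hat u_i^4)$. Define $\hat z_j,\hat z_j'$ in the same way from the $\hat v_j^b$. We read $\hat\Theta_\ell$ from
$$(\operatorname{avg}_i\hat x_i\hat x_i'^\top)^{-1}\big(\operatorname{avg}_{ij}N_{4+\ell}(i,j)\hat x_i\hat z_j'^\top\big)(\operatorname{avg}_j\hat z_j\hat z_j'^\top)^{-1},\tag{3}$$
deleting the first row and column when $\ell=2$. Inside each average, no product uses a batch twice.

**Factorization.** From $\Theta_1$ and $\Theta_2$, form
$$\Phi(X)=\Theta_1^{-1}\Theta_2(X)\Theta_1^{-\top},\qquad R=\Phi(I)^{1/2},\qquad \Psi(X)=R^{-1}\Phi(RXR)R^{-1}.\tag{4}$$
For symmetric $Z$, with $\mathbf e_a$ the standard basis, set
$$\Gamma(Z)_{aa'}=\sum_{b,b'}Z_{bb'}\,\Psi(\mathbf e_{a'}\mathbf e_{b'}^\top+\mathbf e_{b'}\mathbf e_{a'}^\top)_{ab}-\Psi(Z)_{aa'}.\tag{5}$$
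Appendix B shows that $\Gamma(Z)=\sum_hw_h^{-1}\langle\Pi_h,Z\rangle\Pi_h$, where the $\Pi_h$ are mutually orthogonal projectors of rank $r$. For random $Z$, an eigendecomposition therefore reveals the $\Pi_h$. The parameters follow from
$$w_h=r/\operatorname{tr}\Psi(\Pi_h),\qquad Q_h=R\Pi_hR^{-1},\qquad C_h=\Theta_1Q_h/w_h.\tag{6}$$

**Centering.** Suppose we have estimates with $\|\hat A_h-A_h\|_{\max}\le e$, and let $\tau=e+S$. Then $y_{ij}$ lies in
$$\bigcup_h\,[\hat A_h(i,j)-\tau,\ \hat A_h(i,j)+\tau].$$
Let $\zeta_{ij}(y)$ be the midpoint of the connected component of this set that contains $y$, with $\zeta_{ij}(y)=y$ outside the set. If the intervals overlap, we cannot tell which matrix produced $y_{ij}$. However, we always know which connected component it came from. So we can subtract that midpoint and add back its estimated mean. For a batch that contains each position with probability $q$, our estimate of $M_\ell$ is
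$$N(i,j)=\sum_hw_h\,\zeta_{ij}(\hat A_h(i,j))^\ell+\frac{\mathbf 1\{(i,j)\in\text{batch}\}}q\big(y_{ij}^\ell-\zeta_{ij}(y_{ij})^\ell\big).\tag{7}$$
The residual $|y_{ij}-\zeta_{ij}(y_{ij})|$ is at most $k\tau$, however the $k$ values are arranged.

---

**Algorithm 1: Centered Moments**

**Input:** the revealed entries; $k,r,p$; the bounds $\kappa,\mu,S,\pi_{\min}$; a number of rounds $T\ge1$.

1. **Split.** Let $d=\min(pn,\sqrt n)/(6T+7)$ and $q=d/n$. Independently assign each revealed entry to at most one of $6T+7$ batches, each with probability $q/p$. With $c_1$ the constant of Lemma 5, set
$$\alpha=\frac{c_1}{\pi_{\min}}\sqrt{\frac{\kappa\mu r\log n}d},\qquad e_0=2\alpha\sqrt\mu,\qquad e_t=\alpha k(e_{t-1}+S).$$
2. **Probes.** Let $Y$ equal $y_{ij}/q$ on the first batch and zero elsewhere. Let $\hat V$ hold its top $m$ right singular vectors. By semidefinite programming, find a matrix within $\sqrt n/4$ of $\sqrt n\hat V$ in operator norm whose rows have norm at most $2\sqrt{\kappa\mu m}$. Its rows are the $\phi_j$. Obtain the $\psi_i$ likewise from the left singular vectors.
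3. **Rounds.** For $t=0,\dots,T$, use the next six batches as follows.
   - (a) Form $N_1,\dots,N_6$ by (7). In round $0$, take $\zeta_{ij}\equiv0$. In later rounds, use $w=\hat\pi$, the previous $\hat A_h$, and $\tau=e_{t-1}+S$.
   - (b) Compute $\hat\Theta_1,\hat\Theta_2$ by (3), and from them $\hat\Gamma$ by (4) and (5), symmetrizing its output.
   - (c) Draw $\lceil10\log_2n\rceil$ matrices $Z$ with $\operatorname{svec}(Z)$ standard normal. For each, cut the sorted eigenvalues of $\hat\Gamma(Z)$ into $k$ consecutive groups of $r$. Keep the draw whose smallest gap between groups is largest. Let $\hat\Pi_h$ be the spectral projectors of its groups, and compute $\hat w_h,\hat Q_h,\hat C_h$ by (6).
   - (d) In round $0$, set $\hat\pi=\hat w$. In later rounds, give each component the label of the nearest $\hat Q_h$ from round $0$.
   - (e) Set $\hat A_h(i,j)=(\hat u_i^2)^\top\hat C_h\hat v_j^1$.
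4. **Exact completion (if $S=0$).** For each $h$, let $\tilde A_h$ minimize the nuclear norm subject to agreeing with every revealed $y_{ij}$ that satisfies $|y_{ij}-\hat A_h(i,j)|\le e_T$.

---

**Related work.** Regression on powers of the response followed by factorization is due to Chaganty and Liang (2013). The closest guarantee is that of Chen et al. (2021), from whom we take the plan of estimating the joint row and column spaces and then solving a small mixed regression. Their solver and their local refinement are analyzed for Gaussian measurement matrices.

Cucuringu and Tyagi (2020) study a complex rank-one relative of our problem. They obtain approximate recovery from eigenvectors of the first moment when the components are nearly orthogonal. Such eigenvectors cannot separate orthogonal components of equal weight. Robust matrix completion (Chen et al., 2013) tolerates sparse or randomly signed errors, whereas here the competing entries are low-rank themselves and may form the majority.

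Several of our tools are borrowed. Whitening and random contraction are standard in moment methods (Anandkumar et al., 2014), and Murota et al. (2010) find a common block structure from one random combination of matrices. Independent copies of noisy covariates are the classical instrumental-variable remedy. Fresh batches in each round appear in Jain et al. (2013). The centering in (7) is a control variate, although we do not know of an earlier use of this particular one.

## 4. Theoretical results

Collect the problem parameters in
$$\Lambda=\frac{krT\kappa\mu\log n}{\gamma\,\pi_{\min}}.$$

**Theorem 1 (Recovery by Centered Moments).** *There is a universal constant $c_0$ such that the following holds. Assume Conditions 1–3, $n\ge\max(3,\Lambda^{c_0})$, and*
$$p\ \ge\ c_0\,\frac{\kappa^2\mu\,k^2\,r\,T\log n}{\pi_{\min}^2\,n}.$$
*Then Algorithm 1 runs in time polynomial in $n$ and, up to one relabeling of the components, satisfies the following.*

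*(i) With probability at least $1-1/n$, we have $\|\hat\pi-\pi\|_1\le n^{-1/3}$ and, for all $h$,*
$$\|\hat A_h-A_h\|_{\max}\le2^{-T}\sqrt\mu+\frac{c\,kS}{\pi_{\min}}\sqrt{\frac{\kappa\mu rT\log n}{\min(pn,\sqrt n)}}.$$

*(ii) Let $S=0$, and let $\Delta$ be the smallest nonzero value of $|A_h(i,j)-A_g(i,j)|$ over all $h,g,i,j$. If $T\ge\max\{\log n,\log_2(3\sqrt\mu/\Delta)\}$, then $\tilde A_h=A_h$ for all $h$ with probability $1-n^{-\Omega(1)}$.*

Part (i) assumes no separation between entries. Part (ii) allows exact ties, and near ties cost only $\log(1/\Delta)$. The parameter $\gamma$ affects how large $n$ must be, but not the sampling rate.

A single incoherent matrix already requires order $rn\log n$ entries (Candès and Tao, 2010). So for bounded $k$, $1/\pi_{\min}$ and $\kappa$, and polylogarithmic $\mu$ and $T$, the sample size is optimal up to logarithmic factors. In the same regime, for $p\le n^{-1/2}$, the noise term is $S\sqrt{r/(pn)}$ up to logarithmic factors. This is the rate of least squares for one row when the labels and column factors are known. Gaussian noise is covered by conditioning on all noise values being at most $S=c\sigma\sqrt{\log n}$ in magnitude.

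The proof shows that one round has entrywise error $\alpha s$ when its residuals have size $s$, and that centering makes $s$ proportional to the previous error. We discuss identifiability first.

### 4.1 Identifiability from two moments

Take $k=2$ with equal weights. If $b_{1j}=b_{2j}$ for all $j$, then exchanging any row between $A_1$ and $A_2$ preserves both the rank bound and the law of the data. Condition 1 rules this out.

Next let $r=2$ and $A_h=\operatorname{diag}(X_h,Y_h)$, with generic rank-one blocks. Conditions 1 and 2 hold for some $\kappa$ and $\mu$. Yet the pair $\operatorname{diag}(X_1,Y_2)$, $\operatorname{diag}(X_2,Y_1)$ generates the same data. The two coordinates of $a_{1i}$ have product zero for every $i$, which Condition 3 rules out.

Even under all three conditions, the covariates $\xi=uv^\top$ satisfy $\xi_{11}\xi_{22}=\xi_{12}\xi_{21}$. Relations of this kind are the failure case identified by Chaganty and Liang (2013, Section 4.1), and regression does not directly determine their tensors $\sum_hw_hC_h^{\otimes2}$ and $\sum_hw_hC_h^{\otimes3}$. It determines only the action $\Theta_2$ on symmetric matrices. Lemma 4 shows that this action and $\Theta_1$ suffice.

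### 4.2 Analysis of the regression

From now on we assume the hypotheses of Theorem 1. We write $\mathrm{poly}$ for any quantity at most $\Lambda^c$, where the exponent does not depend on $c_0$. For large enough $c_0$, the hypotheses give
$$d\ge\frac{c_0}{13}\cdot\frac{\kappa^2\mu k^2r\log n}{\pi_{\min}^2},\qquad \mathrm{poly}\cdot n^{-1/3}\le n^{-1/4}\le d^{-1/2}.\tag{8}$$
"With high probability" means with failure probability $O(n^{-5})$. The *past* of a batch consists of the earlier batches and the random matrices $Z$ drawn before it.

**Lemma 1 (probes).** *With high probability, step 2 is feasible, and its output satisfies $\operatorname{avg}_j\phi_j\phi_j^\top\preceq2I$ and $\|H_\phi\|,\|H_\phi^{-1}\|\le2\sqrt\kappa$. The same holds for $\psi$.*

Each estimate (7) has the form
$$N(i,j)=B(i,j)+q^{-1}\mathbf 1\{(i,j)\in\text{batch}\}\,\rho_{ij}(y_{ij}),$$
where $B$ and the functions $\rho_{ij}$ are determined by the past. Call $N$ an *$(s,\beta)$-estimate of $M$* if, for every $(i,j)$ and a fresh draw $y$ at that position,
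$$|\rho_{ij}(y)|\le s\ \text{ almost surely},\qquad |B(i,j)+\mathbb E\rho_{ij}(y)-M(i,j)|\le\beta s.$$
Call a round *$(w,s,\beta)$-valid* if:

- $w\in[\pi_{\min}/2,2]^k$ is determined before the round, $s\le2k\sqrt\mu$, and $n^{-1/2}\le\beta\le n^{-1/3}$;
- for these weights, $N_1,\dots,N_5$ are $(s,\beta)$-estimates of $M_1$, and $N_6$ is a $(6k\sqrt\mu\,s,\beta)$-estimate of $M_2$.

Since $|y_{ij}|\le2\sqrt\mu$, round $0$ is $(\pi,2\sqrt\mu,n^{-1/2})$-valid. The next lemma covers the later rounds.

**Lemma 2 (centering).** *Suppose $\|\hat A_h-A_h\|_{\max}\le e\le\sqrt\mu$ for all $h$, and $\|\hat\pi-\pi\|_1\le n^{-1/3}$. Then a round that uses $w=\hat\pi$ and $\tau=e+S$ is $(\hat\pi,k\tau,n^{-1/3})$-valid.*

In particular, the bias caused by inexact weights shrinks with $\tau$. The weights never need to be improved after round $0$.

**Lemma 3 (regression).** *In a $(w,s,\beta)$-valid round, with high probability, $\|\hat\Theta_\ell-\Theta_\ell\|\le\mathrm{poly}\cdot s\beta$ for $\ell=1,2$.*

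Lemmas 1–3 are proved in Appendix A.

### 4.3 Analysis of the factorization

**Lemma 4 (factorization).** *Let $w\in[\pi_{\min}/2,2]^k$. There is a universal $c_2$ such that, if $\|\hat\Theta_\ell-\Theta_\ell\|\le\delta\le\Lambda^{-c_2}$ for $\ell=1,2$, then with high probability step 3(c) gives, after relabeling,*
$$|\hat w_h-w_h|+\|\hat Q_h-Q_h\|+\|\hat C_h-C_h\|\le\mathrm{poly}\cdot\delta.$$
*Moreover $Q_h=H_\psi P_hH_\psi^{-1}$, which does not depend on $w$.*

By Lemma 3 and (8), Lemma 4 applies in every valid round. The small matrices $C_h$ are estimated from all rows together, so their error is negligible. What remains is the error in the individual features.

**Lemma 5 (entrywise error).** *There is a universal $c_1$ such that, in a $(w,s,\beta)$-valid round, with high probability and with the labeling of Lemma 4, $\|\hat A_h-A_h\|_{\max}\le\alpha s$ for all $h$.*

Lemmas 4 and 5 are proved in Appendix B.

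### 4.4 Synthesis

*Proof of Theorem 1.* Each step involves matrices of size polynomial in $n$, and $T\le n$, which gives the running time. By (8), $\alpha k\le1/2$ for large $c_0$. Since $S\le\sqrt\mu$, induction gives
$$e_t\le\sqrt\mu,\qquad e_t\le2^{-t}\sqrt\mu+2\alpha kS.\tag{9}$$

Round $0$ is $(\pi,2\sqrt\mu,n^{-1/2})$-valid. Lemmas 3–5 give a labeling under which $\|\hat\pi-\pi\|_1\le\mathrm{poly}\cdot n^{-1/2}\le n^{-1/3}$ and the entrywise errors are at most $e_0$. Fix this labeling.

Suppose the errors after round $t-1$ are at most $e_{t-1}$. By Lemma 2, round $t$ is valid with $s=k(e_{t-1}+S)$. By Lemma 5, its errors are at most $\alpha s=e_t$ up to relabeling.

Step 3(d) finds the correct labels. The matrices $Q_h$ are the same in every round. Also $\|Q_h-Q_g\|\ge1$ for $h\ne g$, because $Q_h-Q_g$ is the identity on the range of $Q_h$. By Lemmas 3 and 4, every round estimates each $Q_h$ to within $1/10$. A union bound over the rounds, together with (9), proves (i).

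For (ii), we have $e_T<\Delta/2$. Every revealed entry with label $h$ passes the test for $h$ in step 4. Conversely, an entry that passes has $|y_{ij}-A_h(i,j)|\le2e_T<\Delta$, and hence $y_{ij}=A_h(i,j)$. So $A_h$ is feasible, and every feasible matrix agrees with $A_h$ on all revealed entries with label $h$.

Those entries form an independent sample of rate $p\pi_h$. By Conditions 1 and 2, the singular vector matrices of $A_h$ have squared row norms at most $\kappa\mu r/n$. As $T\ge\log n$, Lemma 7 applies with $\mu_0=\kappa\mu$ and shows that $A_h$ is the unique minimizer. A union bound over the $k\le n^{1/c_0}$ components completes the proof. ∎

## 5. Random and smoothed instances

Fix arbitrary vectors $\bar a_{hi},\bar b_{hj}\in\mathbb R^r$ of norm at most $\sqrt r$. Obtain the factors by adding independent $\mathcal N(0,\nu^2)$ noise to every coordinate, where $0<\nu\le1$. The unperturbed components may even be identical.

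**Corollary 1.** *Let $S=0$ and $n\ge(kr/(\nu\pi_{\min}))^c$, for a large enough constant $c$. With probability $1-n^{-\Omega(1)}$, Algorithm 1 with $T=\lceil10\log_2n\rceil$ recovers every $A_h$ exactly in each of these cases.*

*(a) Gaussian factors: $\bar a=\bar b=0$, $\nu=1$, and $pn^2\ge c\,k^2\pi_{\min}^{-2}\,rn\log^4n$.*

*(b) Smoothed factors: $\bar a,\bar b$ are arbitrary and $pn^2\ge(kr/(\nu\pi_{\min}))^c\,n\log^4n$.*

*Proof.* We check the hypotheses of Theorem 1(ii). The arguments for $a$ and $b$ are the same.

Each entry of $\operatorname{avg}_ia_ia_i^\top$ and of $\operatorname{avg}_i\chi(a_i,a_i)\chi(a_i,a_i)^\top$ averages $n$ independent variables of variance at most $cm^4$. By Chebyshev's inequality, both matrices are within $n^{-1/3}$ of their means in Frobenius norm, with probability at least $1-n^{-1/4}$. The first mean is $\operatorname{avg}_i\bar a_i\bar a_i^\top+\nu^2I$. So Condition 1 holds with $\kappa=3m/\nu^2$, and with $\kappa=2$ in case (a).

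Gaussian tail bounds give $\|a_{hi}\|^2,\|b_{hj}\|^2\le cr\log n$ for all indices. So Condition 2 holds with $\mu=cr\log^2n$. In case (a), given $a_{hi}$, the entry $A_h(i,j)$ is a centered Gaussian of variance at most $c\log n$. There $\mu=c\log^2n$ suffices.

For Condition 3, let $\lambda=\mathbb E\,a_i^\top Xa_i$. Then $|\lambda|\le2m\|X\|_F$ and $\operatorname{Var}(a_i^\top Xa_i)\ge2\nu^4\|X\|_F^2$. Therefore
$$\|X\|_F^2+t^2\le2(t+\lambda)^2+9m^2\|X\|_F^2\le\frac{5m^2}{\nu^4}\,\mathbb E(a_i^\top Xa_i+t)^2.$$
With the concentration above, this gives $\gamma=\nu^4/(10m^2)$.

Finally, all $\|b_{hj}\|\ge\nu n^{-3}$ with probability at least $1-k/n^2$. For $g\ne h$, given every factor except $a_{hi}$, the difference $A_h(i,j)-A_g(i,j)$ is then Gaussian with standard deviation at least $\nu^2n^{-3}/\sqrt r$. A union bound gives $\Delta\ge n^{-8}$, except with probability $k^2\sqrt r/(\nu^2n^3)$. ∎

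## 6. Conclusion

Non-degenerate mixtures of low-rank matrices can be completed in polynomial time from a number of entries nearly linear in $n$. Two moments identify the components, and centering turns the moment estimator into a geometrically convergent iteration.

Three gaps remain. With equal weights, our sample size grows as $k^4$, while the parameter count grows as $k$. The rank is limited to a small power of $n$. The noise bound stops improving beyond $p=n^{-1/2}$.

## A. Proofs: Regression

### Proof of Lemma 1

The matrix $Y$ has independent entries, and its mean is $M_1$ with $w=\pi$. Write $Y-M_1$ as a sum of $n^2$ single-entry matrices. Each has norm at most $4\sqrt\mu/q$, and both variance sums have norm at most $4\mu n/q$. Since $d\ge\log n$, Lemma 8 gives, with high probability,
$$\|Y-M_1\|\le cn\sqrt{\mu\log n/d}.$$
By Condition 1, $M_1$ has rank $m$, and its $m$-th singular value $\lambda$ is at least $n\pi_{\min}/(\kappa\sqrt r)$. So $\|Y-M_1\|\le\lambda/9$ by (8).

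Let $\Sigma_b=\operatorname{avg}_jb_jb_j^\top$, and let $V$ have rows $\Sigma_b^{-1/2}b_j/\sqrt n$. Its columns are an orthonormal basis of the row space of $M_1$, and its rows have norm at most $\sqrt{\kappa\mu m/n}$. Apply $I-VV^\top$ to the singular value relation $Y^\top\hat U=\hat V\hat\Sigma$. With Weyl's inequality, this gives
$$\|(I-VV^\top)\hat V\|\le\frac{\|Y-M_1\|}{\lambda-\|Y-M_1\|}\le\frac18.$$
Thus $\sqrt n\,VV^\top\hat V$ meets both constraints of step 2 with a factor of two to spare.

Let $\sqrt nL$ be any feasible matrix. Then $\|L\|\le5/4$, which gives $\operatorname{avg}_j\phi_j\phi_j^\top=L^\top L\preceq2I$. The smallest singular value of $L^\top V$ is at least $\sqrt{63}/8-1/4\ge1/2$. The remaining claims follow from $H_\phi=L^\top V\Sigma_b^{1/2}$. Transposing gives the result for $\psi$. ∎

On this event, for any $w\in[\pi_{\min}/2,2]^k$, the matrices $F,G$ and their inverses have norm at most $\mathrm{poly}$. More precisely,
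$$\|F^{-1}\|,\ \|G^{-1}\|\le4\sqrt{\kappa r}/\pi_{\min}.\tag{10}$$

### Proof of Lemma 2

Put $s=k\tau\le2k\sqrt\mu$. The weights lie in $[\pi_{\min}/2,2]$ because $n^{-1/3}\le\pi_{\min}/2$.

Fix $(i,j)$ and omit it from the notation. Let $\zeta_h=\zeta(\hat A_h)$. If the label is $h$, then both $A_h$ and $y=A_h+\epsilon$ lie in the $h$-th interval. Hence $\zeta(y)=\zeta_h$ for every value of the noise. A connected component has length at most $2k\tau$, so
$$|y-\zeta_h|\le s,\qquad|A_h-\zeta_h|\le s.$$
Since $|y|,|A_h|\le2\sqrt\mu$, it follows that
$$|y^2-\zeta_h^2|,\ |A_h^2-\zeta_h^2|\le s(4\sqrt\mu+s)\le6k\sqrt\mu\,s.$$
This bounds $\rho$ for both orders.

For the bias, note that $B=\sum_hw_h\zeta_h^\ell$ and $\mathbb E\rho(y)=\sum_h\pi_h(A_h^\ell-\zeta_h^\ell)+\sigma^2\mathbf 1\{\ell=2\}$. Therefore
$$B+\mathbb E\rho(y)-M_\ell=\sum_h(\pi_h-w_h)(A_h^\ell-\zeta_h^\ell).$$
The bounds above and $\|\pi-w\|_1\le n^{-1/3}$ finish the proof. ∎

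### A bound on the features

Consider a valid round, a batch $b\le4$, a row $i$, and a vector $x\in\mathbb R^m$ determined by the past of that batch. Then
$$\langle F^{-1}\hat u_i^b-a_i,x\rangle=\operatorname{avg}_j(N_b-M_1)(i,j)f(j),\qquad f(j)=x^\top F^{-1}\phi_j.$$
Lemma 1 and (10) give
$$(\operatorname{avg}_jf(j)^2)^{1/2}\le\frac{c\sqrt{\kappa r}}{\pi_{\min}}\|x\|,\qquad\max_j|f(j)|\le\frac{c\sqrt{\kappa r}}{\pi_{\min}}\sqrt{\kappa\mu m}\,\|x\|.$$
Apply Lemma 6(a). By (8), both $\sqrt{\kappa\mu m}\log n/d$ and $\sqrt{\kappa\mu m}\,\beta$ are at most $\sqrt{\log n/d}$. So, except with probability $2n^{-10}$,
$$|\langle F^{-1}\hat u_i^b-a_i,x\rangle|\le\theta s\|x\|,\qquad\theta=\frac c{\pi_{\min}}\sqrt{\frac{\kappa r\log n}d}.\tag{11}$$
The same bound holds for $G^{-1}\hat v_j^b-b_j$.

By (8), $\theta\le1/(2k)$, so $\theta s\le\sqrt\mu$. Taking $x$ to be each coordinate vector shows that, with high probability, all $\hat u_i^b$ and $\hat v_j^b$ have norm at most $\mathrm{poly}$. Each round invokes Lemma 6 at most $n^3$ times, so all the union bounds below are within the allowed failure probability.

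### Proof of Lemma 3

**Step 1: The three averages.** Every entry of an average in (3) is a combination, with bounded coefficients, of at most four terms of the form
$$\operatorname{avg}_{ij}\,g_1g_2g_3g_4g_5.$$
For $b\le4$, the factor $g_b$ is $1$, a coordinate of $\hat u_i^b$, or a coordinate of $\hat v_j^b$. The factor $g_5$ is $1$ or $N_{4+\ell}(i,j)$. Let $g_b^*$ be the corresponding population quantity, which is at most $\mathrm{poly}$ in magnitude. The error of the term is
$$\sum_{b=1}^5\operatorname{avg}_{ij}\,(g_b-g_b^*)J_b(i,j),\qquad J_b=g_1\cdots g_{b-1}\,g_{b+1}^*\cdots g_5^*.$$
Each $J_b$ is bounded by $\mathrm{poly}$ and is determined by the past of the batch that defines $g_b$.

If $g_b=1$, the summand vanishes. If $g_b$ is coordinate $a$ of $\hat u_i^b$, the summand equals
$$\operatorname{avg}_{ij'}(N_b-M_1)(i,j')f(i,j'),\qquad f(i,j')=(\phi_{j'})_a\operatorname{avg}_jJ_b(i,j).$$
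The case of $\hat v_j^b$ is symmetric. For $b=5$, the summand is $\operatorname{avg}_{ij}(N_{4+\ell}-M_\ell)J_5$. In every case Lemma 6(b) bounds it by $\mathrm{poly}\cdot s\beta$. So each average in (3) is within $\mathrm{poly}\cdot s\beta$ of its counterpart in (2).

**Step 2: Inversion.** For $\ell=1$, Condition 1 gives $\operatorname{avg}_ix_ix_i^\top\succeq FF^\top/\kappa$. For $\ell=2$, Condition 3 gives
$$\operatorname{avg}_i(t+u_i^\top Xu_i)^2\ge\gamma(t^2+\|F^\top XF\|_F^2)\ge\gamma(t^2+\|F^{-1}\|^{-4}\|X\|_F^2).$$
The same holds for the columns. So the inverses in (2) have norm at most $\mathrm{poly}$. Since $s\beta\le\mathrm{poly}\cdot n^{-1/3}$, the perturbations are small enough for Lemma 9(a), and the claim follows. ∎

## B. Proofs: Factorization

### Proof of Lemma 4

**Step 1: Whitening.** Since $\Theta_1=F^{-\top}WG^{-1}/\sqrt r$, we have $\Theta_1^{-1}C_h=Q_h/w_h$, where $Q_h=GP_hG^{-1}$. As $W$ commutes with $P_h$, this equals $H_\psi P_hH_\psi^{-1}$. Therefore
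$$\Phi(X)=\sum_hw_h^{-1}Q_hXQ_h^\top,\qquad\Phi(I)=GDG^\top,\qquad D=\sum_hw_h^{-1}P_h(G^\top G)^{-1}P_h.$$
The matrix $D$ is block diagonal and positive definite, with $\|D\|,\|D^{-1}\|\le\mathrm{poly}$.

The matrix $O=R^{-1}GD^{1/2}$ satisfies $OO^\top=I$. Since $D^{1/2}$ commutes with $P_h$,
$$\Pi_h:=R^{-1}Q_hR=OP_hO^\top.$$
These are mutually orthogonal projectors of rank $r$ that sum to $I$, and
$$\Psi(X)=\sum_hw_h^{-1}\Pi_hX\Pi_h.$$
This proves the identities (6).

**Step 2: Contraction.** For any symmetric $\Pi$,
$$\big[\Pi(\mathbf e_{a'}\mathbf e_{b'}^\top+\mathbf e_{b'}\mathbf e_{a'}^\top)\Pi\big]_{ab}=\Pi_{aa'}\Pi_{b'b}+\Pi_{ab'}\Pi_{a'b}.$$
Summing against $Z_{bb'}$ gives $\langle\Pi,Z\rangle\Pi_{aa'}+(\Pi Z\Pi)_{aa'}$. The subtraction in (5) removes the second term. Hence
$$\Gamma(Z)=\sum_h\lambda_h\Pi_h,\qquad\lambda_h=\langle\Pi_h,Z\rangle/w_h.$$

For standard normal $\operatorname{svec}(Z)$, the $\lambda_h$ are independent centered Gaussians of variance $r/w_h^2\ge1/4$. Each difference $\lambda_h-\lambda_g$ therefore has density at most $1$. By a union bound over pairs, all differences exceed $1/(2k^2)$ in magnitude with probability at least $1/2$. With high probability, some draw has this property and all draws have $\|Z\|_F\le\mathrm{poly}$.

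**Step 3: Perturbation.** Formulas (4) and (5) consist of a bounded number of multilinear operations and inversions, and one square root. All inputs and all inverses have norm at most $\mathrm{poly}$, and all dimensions are at most $\mathrm{poly}$. For large enough $c_2$, Lemma 9(a,b) shows that $\hat R$, $\hat R^{-1}$, $\hat\Psi$ and each $\hat\Gamma(Z)$ have error at most $\mathrm{poly}\cdot\delta$. We may also assume that the last error is at most $1/(16k^2)$.

By Weyl's inequality, the smallest gap between groups for $\hat\Gamma(Z)$ is within $1/(8k^2)$ of $\min_{h\ne g}|\lambda_h-\lambda_g|$. So the selected draw has $\min_{h\ne g}|\lambda_h-\lambda_g|\ge1/(4k^2)$. Lemma 9(c) then gives $\|\hat\Pi_h-\Pi_h\|\le\mathrm{poly}\cdot\delta$ after relabeling.

The denominators in (6) are $r/w_h\ge1/2$ and $w_h\ge\pi_{\min}/2$. So (6) increases the error by at most another factor of $\mathrm{poly}$. ∎

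### Proof of Lemma 5

Put $\hat a_i=F^{-1}\hat u_i^2$ and $\hat b_j=G^{-1}\hat v_j^1$. Then
$$\hat A_h(i,j)-A_h(i,j)=\frac{\langle\hat a_i-a_i,P_h\hat b_j\rangle+\langle\hat b_j-b_j,P_ha_i\rangle}{\sqrt r}+(\hat u_i^2)^\top(\hat C_h-C_h)\hat v_j^1.$$
Applying (11) to the $r$ coordinate vectors of block $h$ gives
$$\|P_h\hat b_j\|\le\sqrt{\mu r}+\theta s\sqrt r\le2\sqrt{\mu r}.$$
The vector $P_h\hat b_j$ is determined before batch 2, and $P_ha_i$ is fixed. So (11) applies to both inner products and bounds the fraction by $3\sqrt\mu\,\theta s$.

By Lemmas 3 and 4 and (8), the last term is at most $\mathrm{poly}\cdot s\beta\le s/\sqrt d$. The total is at most $\alpha s$ for a suitable universal $c_1$. A union bound over $h,i,j$ finishes the proof. ∎

## C. Basic Lemmas

Each position belongs to some batch with probability at most $n^{-1/2}$. By Chernoff's bound, with high probability the batches together use at most $2\sqrt n$ positions in every row and column. We charge the failure of this event once in the proof of Theorem 1.

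**Lemma 6 (one batch).** *Condition on a past that has used at most $2\sqrt n$ positions in each row and column. Let $N$ be an $(s,\beta)$-estimate of $M$, with $n^{-1/2}\le\beta\le1$ and $d\ge\log n$. Let $M$ and $f$ be determined by the past. Each of the following holds with probability at least $1-2n^{-10}$.*

*(a) For a fixed row $i$, and likewise for a fixed column,*
$$|\operatorname{avg}_j(N-M)(i,j)f(j)|\le cs\Big[(\operatorname{avg}_jf(j)^2)^{1/2}\sqrt{\tfrac{\log n}d}+\max|f|\Big(\tfrac{\log n}d+\beta\Big)\Big].$$

*(b) $|\operatorname{avg}_{ij}(N-M)(i,j)f(i,j)|\le cs\beta\max|f|$.*

*Proof.* Suppose $t$ batches came earlier. Given the past, each unused position enters the current batch independently with probability $q'=q/(1-tq)$, and carries a fresh label and noise. Here $1\le q'/q\le1+2n^{-1/2}$.

At an unused position, the conditional mean of $N-M$ has magnitude at most $\beta s+2s/\sqrt n\le3\beta s$. At a used position, $|N-M|=|B-M|\le2s$. Used positions make up at most a $2\beta$ fraction of each row and column. So the conditional mean of either average is at most $7\beta s\max|f|$ in magnitude.

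In (a), the random part is $d^{-1}\sum_j\mathbf 1\{(i,j)\in\text{batch}\}\rho_{ij}(y_{ij})f(j)$. Its terms are independent and bounded by $s\max|f|/d$, and their total variance is at most $2s^2\operatorname{avg}_jf(j)^2/d$. Bernstein's inequality gives (a).

In (b), the terms are bounded by $s\max|f|/(nd)$, with total variance at most $2s^2\max|f|^2/(nd)$. The deviation is at most $cs\max|f|\sqrt{\log n/(nd)}\le cs\beta\max|f|$. ∎

The remaining lemmas are known.

**Lemma 7 (Chen, 2015, Theorem 1).** *There are universal constants $c,c',c''>0$ with the following property. Let $A$ be an $n\times n$ matrix of rank $r$ whose left and right singular vector matrices have squared row norms at most $\mu_0r/n$. Reveal each entry independently with probability at least $c\mu_0r\log^2(2n)/n$. With probability at least $1-c'(2n)^{-c''}$, $A$ is the unique matrix of minimum nuclear norm that agrees with the revealed entries.*

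**Lemma 8 (matrix Bernstein; Tropp, 2012).** *Let $X_l$ be independent centered $n\times n$ matrices with $\|X_l\|\le L$. Suppose $\|\sum_l\mathbb EX_lX_l^\top\|$ and $\|\sum_l\mathbb EX_l^\top X_l\|$ are at most $v$. Then*
$$\Pr\Big[\big\|\textstyle\sum_lX_l\big\|\ge t\Big]\le2n\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).$$

**Lemma 9 (standard perturbation bounds).** *Let $X,\hat X$ be square matrices with $\|\hat X-X\|\le\delta$.*

*(a) If $\delta\|X^{-1}\|\le1/2$, then $\|\hat X^{-1}-X^{-1}\|\le2\delta\|X^{-1}\|^2$.*

*(b) If both are positive definite, then $\|\hat X^{1/2}-X^{1/2}\|\le\delta\|X^{-1}\|^{1/2}$.*

*(c) (Davis–Kahan.) Suppose both are symmetric and $m\times m$, and an eigenvalue of $X$ is at distance at least $g\ge4\delta$ from its other distinct eigenvalues. Then the projector onto its eigenspace is within $c\sqrt m\,\delta/g$ of the spectral projector of $\hat X$ for the same sorted positions.*
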